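# Finite-Trajectory Safety Certificates for Monotone Systems with a Margin: Completeness and Data Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much trajectory data is needed to prove that an unknown monotone system is safe. Galarza-Jimenez, Zamani and Jafarpour showed that dominance functions characterize safety when the unsafe set is a union of upper- and lower-closed sets. Their certificate uses infinitely many infinite trajectories and excludes disturbances. For the same unsafe sets, we prove a finite and constructive version on $[0,1]^n$, $n\ge2$. It requires that experiments can start at chosen states and that the system stays safe under perturbations of size $\varepsilon$. Unobserved disturbances are allowed if their one-step effect has a known bound below $\varepsilon/2$ and a Lipschitz constant is known.

For a hyper-rectangular initial set and no disturbances, our procedure collects $O(n/\varepsilon)$ trajectories with at most $(4n+24)\lceil1/\varepsilon\rceil^{n-1}$ transitions in total, and its certificate uses at most four of these trajectories. In the worst case over monotone systems, the number of collected trajectories is optimal up to an absolute constant, the number of transitions is optimal up to a factor depending on $n$, and four cannot be replaced by three. We also obtain matching bounds in each fixed dimension for disturbances of effect at most $\varepsilon/4$ and Lipschitz bounds at least $\max\{15,2n\}$.

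**Keywords:** Safety Verification · Barrier Certificates · Monotone Systems · Data Complexity.

## 1 Introduction

Many safety-critical systems contain components that can be tested but not modeled. A barrier certificate [1] proves safety over an infinite horizon through a one-step inequality. Without a model, that inequality must be deduced from experiments, and experiments have two costs: the number of times the system is initialized, and the total time for which it runs.

Monotonicity reduces both costs, because one observed transition bounds the successors of all comparable states. One line of work uses this fact to build set-valued models and abstractions from data [2, 3]. In particular, the abstractions of [3] are complete up to a gap controlled by a partition of the state space. A second line constructs certificates directly. Alavi, Zamani and Jafarpour [4] prove that monotone barrier certificates characterize safety for upper-closed unsafe sets, and learn them from a simulator. Their $O(n)$ query bound is conditional on successful termination and on assumptions about the partition.

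A third line works with trajectories. Sadraddini and Belta [5] observed that a trajectory returning below one of its earlier states generates an invariant set. For a known model with margin $\varepsilon$, they obtained returning control sequences of length $O(\varepsilon^{-n})$ by the pigeonhole principle. Saoud and Arcak [6] developed related characterizations of controlled invariant sets.

The closest work is that of Galarza-Jimenez, Zamani and Jafarpour [7], who introduced *dominance functions*. Their Theorem 2 concerns disturbance-free systems whose unsafe set is a union of upper- and lower-closed sets. It states that such a system is safe exactly when a function assembled from all infinite trajectories leaving the initial set is a barrier certificate. Their finite-data results are sufficient conditions and rest on assumptions about trajectory tails. This leaves open when finite data are guaranteed to produce a certificate, and how much data is required.

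**Contributions.** We answer these questions for the unsafe sets above, for systems on $[0,1]^n$ that are safe with a margin and can be initialized at chosen states.

First, we prove a finite completeness theorem (Theorem 2). It allows arbitrary initial sets and needs no tail assumption. It also allows unobserved disturbances, given a Lipschitz bound and a margin exceeding twice their effect. The experiments it prescribes never enter the unsafe set of a system that has the required margin.

Second, we show that, for hyper-rectangular initial sets, one procedure has the optimal worst-case order in both costs (Theorem 4 and Corollary 1). Without disturbances, these orders are $n/\varepsilon$ trajectories and, for fixed $n$, $\varepsilon^{-(n-1)}$ transitions. Sampling a full grid costs $\varepsilon^{-n}$ of each. The lower bounds hold for all adaptive randomized methods, even when a Lipschitz bound $L\ge\max\{15,2n\}$ is known.

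The main new step is a rule for choosing where to restart a nearly periodic trajectory, together with a packing inequality that bounds the cost of this rule. We also derive a consequence for control, and show that neither the margin nor the restriction on the unsafe set can be dropped.

## 2 Notation and Preliminaries

Vectors are ordered componentwise, and $\vee$, $\wedge$, suprema and minima of vectors are taken componentwise. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the infinity norm, $x_+=x\vee0$, and $[a;b]$ for the integers from $a$ to $b$. Throughout, $\mathcal X=[0,1]^n$ with $n\ge2$. Other compact hyper-rectangles are handled by rescaling. The lower and upper closures of $Y$ in $\mathcal X$ are $[Y]_\downarrow$ and $[Y]_\uparrow$.

For an integer $m\ge1$, let $G=\{\frac1m,\frac2m,\dots,1\}^n$. For $x\in\mathcal X$, let $\lceil x\rceil$ be the least point of $G$ above $x$, so that $x\le\lceil x\rceil\le x+\frac1m\mathbf 1$. The *height* of a subset of $G$ is the largest cardinality of a chain in it. The empty set has height $0$, and $G$ has height $n(m-1)+1$.

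### 2.1 Discrete-time Monotone Systems

A system $\mathfrak S=(\mathcal X,\mathcal X_0,\mathcal W,f)$ consists of a nonempty initial set $\mathcal X_0\subseteq\mathcal X$, a nonempty input set $\mathcal W$, and a continuous map $f:\mathcal X\times\mathcal W\to\mathcal X$. It evolves by $\mathbf x(t+1)=f(\mathbf x(t),\mathbf w(t))$. It is *state monotone* (SM) if $f$ preserves order in $x$, and *state and input monotone* (SIM) if $f$ preserves order in both arguments.

**Definition 1 (Safety with a Margin).** Let $\mathcal X_u\subseteq\mathcal X$ and $\varepsilon\ge0$. The system is *$\varepsilon$-safe* if $\mathcal X_u$ is avoided by every sequence $\mathbf x$ in $\mathcal X$ that satisfies
$$\|\mathbf x(0)-x_0\|\le\varepsilon,\qquad\|\mathbf x(t+1)-f(\mathbf x(t),\mathbf w(t))\|\le\varepsilon\quad(t\ge0)$$
for some $x_0\in\mathcal X_0$ and some sequence $\mathbf w$ in $\mathcal W$. It is *robustly safe* if it is $0$-safe, and *unsafe* otherwise.

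**Definition 2 (Robust Barrier Certificate).** A function $\mathbb B:\mathcal X\to\mathbb R$ is an *RBC* if $\mathbb B\le0$ on $\mathcal X_0$, $\mathbb B>0$ on $\mathcal X_u$, and $\mathbb B(f(x,w))\le\mathbb B(x)$ for all $x\in\mathcal X$ and $w\in\mathcal W$.

By induction on time, an RBC implies robust safety.

### 2.2 Problem Formulation

**Assumption 1 (Unsafe Set).** $\mathcal X_u=\mathcal X_u^\uparrow\cup\mathcal X_u^\downarrow$, where $\mathcal X_u^\uparrow$ is upper-closed and $\mathcal X_u^\downarrow$ is lower-closed.

**Assumption 2 (Known Bounds).** A number $\delta\ge0$ is known such that $\|f(x,w)-f(x,w')\|\le\delta$ for all $x,w,w'$. If $\delta>0$, a Lipschitz constant $L$ of $f$ with respect to $x$ is also known.

Set $\Lambda_0=0$ and $\Lambda_{t+1}=L\Lambda_t+\delta$. If $\delta=0$, set $\Lambda_t=0$ for all $t\le\infty$. The quantity $L_wD_w$ of [7] is a valid choice of $\delta$.

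**Assumption 3 (Experiments).** A trajectory can be started at any chosen state, observed exactly, and stopped at any time. Its disturbances are arbitrary, and are neither chosen nor observed.

**Problem 1 (Verification with a Margin).** Given an SM system with unknown $f$, design finitely many finite experiments that produce an RBC whenever the system is $\varepsilon$-safe, and that never certify an unsafe system. Minimize the number of trajectories and the total number of transitions.

## 3 Finite Trajectory-based Robust Verification

In this section, we first describe the certificates and then show how to collect the data that produce them.

### 3.1 Lasso Dominance Functions

Let $\bar f(x)=\sup_{w\in\mathcal W}f(x,w)$. For an SM system, $\bar f$ is monotone.

**Definition 3 (Runs and Lassos).** An *upper run* of length $T$ is a sequence $\mathbf y(0),\dots,\mathbf y(T)$ in $\mathcal X$ with $\bar f(\mathbf y(t))\le\mathbf y(t+1)$ for $t<T$. Suppose that upper runs $\mathbf y$ and $\mathbf z$, of lengths $S\ge0$ and $q\ge1$, satisfy
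$$\mathbf y(S)\le\mathbf z(0),\qquad\mathbf z(q)\le\mathbf z(0).$$
The *upper lasso* with *stem* $\mathbf y$ and *loop* $\mathbf z$ is the sequence $\ell$ formed by $\mathbf y(0),\dots,\mathbf y(S-1)$ followed by infinitely many copies of $\mathbf z(0),\dots,\mathbf z(q-1)$. A *lower lasso* is the image under $x\mapsto\mathbf 1-x$ of an upper lasso of the reflected map $\mathbf 1-f(\mathbf 1-x,w)$.

The loop inequality is the return condition of [5]. Every upper lasso satisfies $\ell(0)\ge\mathbf y(0)$ and $\bar f(\ell(t))\le\ell(t+1)$ for all $t$.

We obtain runs from data by the inflation used in [7], restarted periodically. Fix an integer $H\ge1$, allowing $H=\infty$ when $\delta=0$. To *record a run* from $x$, start a trajectory $\tilde{\mathbf x}$ at $x$ and write down
$$\mathbf y(t)=\mathbf 1\wedge(\tilde{\mathbf x}(t)+\Lambda_t\mathbf 1),\qquad t\le H.$$
If more than $H$ steps are needed, start a new trajectory at the last recorded point and repeat. A run of length $T$ thus costs $T$ transitions and at most $1+T/H$ trajectories.

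**Proposition 1 (Recorded Runs).** For an SM system under Assumption 2, every recorded run satisfies
$$\bar f(\mathbf y(t))\le\mathbf y(t+1)\le\mathbf 1\wedge\big(\bar f(\mathbf y(t))+\Lambda_H\mathbf 1\big).$$

**Proof:** It suffices to consider one trajectory and $t<H$. We have $\tilde{\mathbf x}(t)\le\mathbf y(t)\le\tilde{\mathbf x}(t)+\Lambda_t\mathbf 1$. Assumption 2 gives $f(\mathbf y(t),w)\le\tilde{\mathbf x}(t+1)+\Lambda_{t+1}\mathbf 1$ for every $w$. Together with $f\le\mathbf 1$, this is the first inequality. The second follows from $\tilde{\mathbf x}(t+1)\le\bar f(\mathbf y(t))$ and $\Lambda_{t+1}\le\Lambda_H$. ∎

We now apply the dominance functions of [7] to lassos. Fix $\alpha>2$ and use the convention $\inf\emptyset=\alpha$. For an upper and a lower lasso, respectively, define
$$\mathbb P^\ell(x)=\inf\{\tfrac1{t+1}\mid x\le\ell(t)\},\qquad\mathbb Q^\ell(x)=\inf\{\tfrac1{t+1}\mid x\ge\ell(t)\}.$$

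**Theorem 1 (RBCs via Lassos).** Consider an SM system under Assumption 1. Let $\Sigma^+$ and $\Sigma^-$ be finite families of upper and lower lassos such that:

- **(C1)** each $x\in\mathcal X_0$ satisfies $\ell^-(0)\le x\le\ell^+(0)$ for some $\ell^\pm\in\Sigma^\pm$;
- **(C2)** the lassos in $\Sigma^+$ avoid $\mathcal X_u^\uparrow$, and those in $\Sigma^-$ avoid $\mathcal X_u^\downarrow$.

Then the following function is an RBC:
$$\mathbb B(x)=\min_{\ell\in\Sigma^+}\mathbb P^\ell(x)+\min_{\ell\in\Sigma^-}\mathbb Q^\ell(x)-2.\tag{1}$$

**Proof:** For an upper lasso, $x\le\ell(t)$ implies $f(x,w)\le\ell(t+1)$. Hence $\mathbb P^\ell(f(x,w))\le\mathbb P^\ell(x)$. The same holds for $\mathbb Q^\ell$ by reflection, and therefore for $\mathbb B$. By (C1), both minima are at most $1$ on $\mathcal X_0$. By (C2), no point of $\mathcal X_u^\uparrow$ lies below a point of an upper lasso, so $\mathbb B\ge\alpha-2>0$ on $\mathcal X_u^\uparrow$. The argument for $\mathcal X_u^\downarrow$ is symmetric. ∎

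A lasso takes finitely many values, so (C2) is a finite list of membership tests.

### 3.2 Adaptive Construction of Robust Barrier Certificates

A safe trajectory need not return below itself. It may, for example, increase strictly toward an equilibrium. We therefore detect an approximate period, and then raise one point of the approximate cycle until the loop closes. The choice of that point determines the cost.

**Definition 4 (Territories).** Given $b_0,\dots,b_{p-1}\in G$, let
$$J(x)=\{j\in[0;p-1]\mid b_j\le x\}.$$
For a divisor $q$ of $p$, a *class modulo $q$* is a set $C=\{j\in[0;p-1]\mid j\equiv i\pmod q\}$. Its *territory* is $T(C)=\{x\in G\mid J(x)=C\}$. We write $h(q)$ for the least height of the territory of a class modulo $q$.

**Algorithm 1 (Upper lasso from a starting point in $G$).**

1. Record a run $\mathbf y$ from the starting point. Stop at the first $t$ for which some $s<t$ satisfies $\mathbf y(t)\le\mathbf y(s)$ or $\lceil\mathbf y(s)\rceil\le\lceil\mathbf y(t)\rceil$.
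   - If $\mathbf y(t)\le\mathbf y(s)$, return the stem $\mathbf y(0),\dots,\mathbf y(s)$ and the loop $\mathbf y(s),\dots,\mathbf y(t)$.
   - Otherwise set $p=t-s$, $q=p$, and $b_j=\lceil\mathbf y(s+j)\rceil$ for $j\in[0;p]$.
2. Choose a class $C$ modulo $q$ whose territory has height $h(q)$. Set $i=\min C$ and $\xi=\bigvee_{j\in C}b_j$.
3. If $q>m^{n-2}$ and there is $j\in J(\xi)\setminus C$, replace $q$ by $\gcd(q,|i-j|)$ and go to Step 2.
4. Record a run $\mathbf z$ of length $q$ from $\xi$.
   - If $\mathbf z(q)\le\xi$, return the stem $\mathbf y(0),\dots,\mathbf y(s+i)$ and the loop $\mathbf z$.
   - Otherwise replace $\xi$ by $\xi\vee\lceil\mathbf z(q)\rceil$ and go to Step 3.

Step 4 is the classical ascending fixed-point iteration on a finite lattice (see [8]). Steps 2 and 3 make it economical. We raise the point that has the least room to grow, and if it leaves its territory, we learn that a shorter period suffices.

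Let $\Sigma^+$ be obtained by running Algorithm 1 from each maximal element of $\{\lceil x\rceil\mid x\in\mathcal X_0\}$. Obtain $\Sigma^-$ in the same way from the reflected system, and let $K$ be the total number of starting points. Then $K=2$ when $\mathcal X_0$ is a hyper-rectangle. In general $K\le2m^{n-1}$, since an antichain meets each axis-parallel line at most once.

**Theorem 2 (Finite Completeness of Dominance Functions).** Consider an SM system on $[0,1]^n$, $n\ge2$, under Assumptions 1–3. The following statements hold for every realization of the disturbances during the experiments.

1. *(Data)* The construction terminates. It uses at most
$$K(2n+12)m^{n-1}\ \text{ transitions}\quad\text{and}\quad K(n+4)m+\frac{K(2n+12)m^{n-1}}{H}\ \text{ trajectories}.$$
2. *(Soundness)* The returned lassos satisfy (C1). If they satisfy (C2), then (1) is an RBC.
3. *(Completeness)* If the system is $\varepsilon$-safe with
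$$\varepsilon\ge\tfrac1m+\delta+\Lambda_H,\tag{2}$$
then (C2) holds, and no collected trajectory enters $\mathcal X_u$.
4. *(Four trajectories)* If $\delta=0$, $H=\infty$ and $\mathcal X_0$ is a hyper-rectangle, then (1) reads $\mathbb P^{\ell^+}+\mathbb Q^{\ell^-}-2$ and is built from at most four finite trajectories.

**Proof:** See Appendix A.2. ∎

**Remark 1 (Scope of Theorem 2).**

1. *(Parameters)* Every margin $\varepsilon>2\delta$ is covered by $H=1$ and $m=\lceil1/(\varepsilon-2\delta)\rceil$. For $\delta=0$, take $H=\infty$ and $m=\lceil1/\varepsilon\rceil$. No Lipschitz constant is then used.
2. *(Comparison with the literature)* Compared with [7, Theorem 2], the certificate is finite, is constructed from data, and tolerates disturbances. In exchange, we assume a hyper-rectangular state set, a margin, and chosen initial states. Without disturbances, the mere existence of a returning loop under a margin already follows from the pigeonhole argument of [5, Lemma 3]. Theorem 2 adds a way to find it without a model, with the exponent $n-1$ and only $O(n/\varepsilon)$ initializations per lasso.
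3. *(Computation)* The bounds count data. The heights in Step 2 can be computed by dynamic programming on $G$ without further experiments, and we make no optimality claim for that computation.

## 4 Finite Trajectory-based Control Synthesis

In this section, the input is a control $u\in\mathcal U$ and there is no disturbance. As in [7], data are collected under known monotone controllers. The next result guarantees that finite data certify all controllers lying between two of them.

**Theorem 3 (Safe Controllers from Four Trajectories).** Consider an SIM system $(\mathcal X,\mathcal X_0,\mathcal U,f)$ with hyper-rectangular $\mathcal X_0$, under Assumptions 1 and 3. Let $\pi^-\le\pi^+$ be continuous monotone controllers, and let $\varepsilon>0$. Suppose that the closed loop under $\pi^+$ is $\varepsilon$-safe for $\mathcal X_u^\uparrow$, and that the closed loop under $\pi^-$ is $\varepsilon$-safe for $\mathcal X_u^\downarrow$. Put $m=\lceil1/\varepsilon\rceil$.

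Then at most $2(n+4)m$ trajectories, with at most $(4n+24)m^{n-1}$ transitions, yield a function $\mathbb B$ built from at most four of them such that $\mathbb B\le0$ on $\mathcal X_0$, $\mathbb B>0$ on $\mathcal X_u$, and
$$\mathbb B(f(x,u))\le\mathbb B(x)\quad\text{for all }x\in\mathcal X\text{ and }u\in\mathcal U\text{ with }\pi^-(x)\le u\le\pi^+(x).$$

**Proof:** Both closed loops are SM with $\delta=0$. With $H=\infty$, compute an upper lasso $\ell^+$ under $\pi^+$ and a lower lasso $\ell^-$ under $\pi^-$. The proof of Theorem 2 treats each lasso separately, and gives the data bounds, (C1) and (C2). If $x\le\ell^+(t)$ and $u\le\pi^+(x)$, then
$$f(x,u)\le f\big(\ell^+(t),\pi^+(\ell^+(t))\big)\le\ell^+(t+1).$$
The reverse inequalities hold for $\ell^-$. The proof of Theorem 1 now applies to $\mathbb B=\mathbb P^{\ell^+}+\mathbb Q^{\ell^-}-2$. ∎

## 5 Data Complexity of Safety Verification

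In this section, we compare Theorem 2 with all methods that use the same experiments, whether or not they construct a barrier certificate.

**Definition 5 (Verifier).** Let $N$ and $M$ be positive integers. An *$(N,M)$-verifier* for a class of systems is an adaptive, possibly randomized procedure. It knows $\mathcal X_0$, $\mathcal X_u$, $\varepsilon$ and the class, and it collects at most $N$ trajectories with at most $M$ transitions in total. Whatever the disturbances during the experiments, it accepts each $\varepsilon$-safe system of the class with probability at least $2/3$, and each unsafe one with probability at most $1/3$.

Throughout this section, assume
$$0<\varepsilon\le\tfrac16,\qquad0\le\delta\le\tfrac\varepsilon4,\qquad L\ge\max\{15,2n\},\tag{3}$$
and put $\kappa=\lfloor1/(6\varepsilon)\rfloor$ and $H=\sup\{t\mid\Lambda_t\le\varepsilon/4\}$. Thus $H\ge1$, and $H=\infty$ exactly when $\delta=0$.

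**Theorem 4 (Lower Bounds).** Assume (3). Consider the SM systems that are $L$-Lipschitz in $x$, satisfy Assumption 2, and have a single initial state and an upper-closed unsafe set. Every $(N,M)$-verifier for this class satisfies:

1. *(Trajectories)* $N\ge n\kappa/6$, however large $M$ is;
2. *(Transitions)* $M\ge\kappa^{n-1}/(3n^2)$;
3. *(Disturbances)* if $\delta>0$, then $N\ge\frac16\big\lfloor\kappa^{n-1}/(n(H+2))\big\rfloor$;
4. *(Arbitrary unsafe sets)* if the class is enlarged to hyper-rectangular initial sets and arbitrary unsafe sets, then $N\ge\frac13\lfloor1/(48n\varepsilon)\rfloor^n$, even for $\delta=0$.

**Proof:** See Appendix A.3. ∎

**Corollary 1 (Optimal Data Complexity).** Assume (3). For SM systems that are $L$-Lipschitz in $x$, satisfy Assumptions 1–3, and have hyper-rectangular initial sets, the smallest possible budgets are
$$N=\Theta\!\left(\frac1\varepsilon+\frac1{H\varepsilon^{n-1}}\right),\qquad M=\Theta\!\left(\frac1{\varepsilon^{n-1}}\right),$$
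with constants depending only on $n$. The construction of Theorem 2 attains both orders at once. For $\delta=0$, one has $N=\Theta(n/\varepsilon)$ with absolute constants.

**Proof:** The choice $m=\lceil2/\varepsilon\rceil$ satisfies (2), so Theorem 2 with $K=2$ gives the upper bounds. The lower bounds follow from Theorem 4, because $\kappa\ge1/(12\varepsilon)$ and $H+2\le3H$. Part 1 absorbs the rounding in part 3. ∎

**Remark 2 (Comparison with the literature).** By part 2, a query bound linear in $n$, such as the conditional bound of [4], cannot hold for all monotone systems with a fixed margin $\varepsilon\le1/12$. By part 4, without Assumption 1 the worst-case number of trajectories returns to the order $\varepsilon^{-n}$ of a full grid.

## 6 Examples

For $a<b$, let $R_{a,b}(s)=\min\{1,\max\{0,(s-a)/(b-a)\}\}$.

**Example 1 (Three Trajectories Do Not Suffice).** Let $n=2$ and $\delta=0$, with no Lipschitz bound known. Let $\mathcal X_0=[0.3,0.7]\times[0.4,0.6]$, and let $\mathcal X_u$ be the boundary of the square, which satisfies Assumption 1. Put
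$$\beta(x)=\tfrac12R_{0.6,0.7}(x_1)R_{0.7,0.8}(x_2),\qquad\varphi(v)=v-(v-0.2)(v-0.5)(v-0.8),$$
$$f(x)=\big(\tfrac12+\beta(x)-\beta(\mathbf 1-x),\ \varphi(x_2)\big).$$
The function $\varphi$ is strictly increasing on $[0,1]$. The map $f$ is monotone and commutes with $x\mapsto\mathbf 1-x$.

The system is $0.02$-safe. Along a perturbed sequence, $x_2$ stays in $[0.1,0.9]$ because $\varphi(0.9)=0.872$. Both $\beta$ terms vanish at time $0$, when $x_2\in[0.38,0.62]$, and at all later times, when $x_1\in[0.48,0.52]$.

The intervals $[0,0.2]$, $(0.2,0.5)$, $(0.5,0.8)$ and $[0.8,1]$ and the point $0.5$ are each invariant under $\varphi$. The second coordinates of any three finite trajectories therefore miss one of the four intervals. By symmetry, there are two cases.

- If $(0.5,0.8)$ is missed, replace $R_{0.7,0.8}$ by $R_{0.5,0.6}$ in the term $\beta(x)$. The initial state $(0.7,0.6)$ now reaches $x_1=1$.
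- If $[0.8,1]$ is missed, choose $v<v'<0.8$ above all observed second coordinates and replace $\varphi$ by $\varphi\vee R_{v,v'}$. The $\varphi$-orbit of $0.6$ tends to $0.8$, so the modified orbit passes $v'$ and then reaches $1$.

In each case an unsafe SM system generates the same data. Hence no sound certificate can be based on three finite trajectories.

**Example 2 (A Margin Is Needed).** Let $f(x)=\frac12x+\frac14\mathbf 1$, $\mathcal X_0=\{0\}$ and $\mathcal X_u=\{x_1\ge\frac12\}$, with $\delta=0$ and no Lipschitz bound known. This system is robustly safe. Given finite data, choose $v<v'<\frac12$ such that no observed first coordinate lies in $(v,\frac12)$. Replacing $f_1$ by $f_1\vee\frac12R_{v,v'}(x_1)$ preserves the data and makes the system unsafe. Thus [7, Theorem 2] has no finite-data counterpart without an additional hypothesis.

For $0<\delta\le1$, no margin below $\delta$ suffices. Take $\mathcal X_0=\{0\}$, $\mathcal X_u=\{x_1\ge\delta\}$ and $\mathcal W=[0,1]$. The map $f=0$ is $\varepsilon$-safe for all $\varepsilon<\delta$. The map $f(x,w)=\delta w\mathbf 1$ is unsafe, and it gives the same data when $w=0$.

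## 7 Conclusion

For monotone systems on a cube with a sufficient safety margin and an unsafe set made of upper- and lower-closed parts, finitely many chosen experiments always produce a dominance-function certificate. For hyper-rectangular initial sets, the amount of data has the optimal order under the conditions of Corollary 1. We have not determined the optimal cost for general initial sets, for margins between $\delta$ and $4\delta$, or for small Lipschitz constants. The exact dependence of the number of transitions on $n$ also remains open.

## References

[1] S. Prajna and A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. *Hybrid Systems: Computation and Control*, 2004.

[2] A. Makdesi, A. Girard and L. Fribourg. Data-driven models of monotone systems. *IEEE Transactions on Automatic Control*, 69:5294–5309, 2024.

[3] A. Saoud, A. Makdesi, M. Maghenem, A. Girard and M. Arcak. Complete abstractions of monotone control systems: From model-based to data-driven systems. arXiv:2608.06689, 2026.

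[4] A. Alavi, M. Zamani and S. Jafarpour. Scalable neural safety certification via monotonicity. arXiv:2611.11119, 2026.

[5] S. Sadraddini and C. Belta. Safety control of monotone systems with bounded uncertainties. *IEEE Conference on Decision and Control*, 2016. arXiv:1603.07419.

[6] A. Saoud and M. Arcak. Characterization, verification and computation of robust controlled invariants for monotone dynamical systems. arXiv:2306.13822, 2023.

[7] F. Galarza-Jimenez, M. Zamani and S. Jafarpour. Trajectory-based safety of monotone systems: Verification and control synthesis. arXiv:2605.16660, 2026.

[8] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. arXiv:1909.03210, 2019.

[9] S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3:5–7, 1976.

[10] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

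[11] M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publications of the Faculty of Science, University of Brno*, 412:137–142, 1960.

## APPENDIX

### A.1 A Packing Inequality for Territories

**Lemma 1 (Packing).** Let $n\ge2$ and let $b_0,\dots,b_{p-1}\in G$ be arbitrary.

1. Every divisor $q$ of $p$ satisfies $q\,h(q)\le2m^{n-1}$.
2. If $q_1>\dots>q_r$ are divisors of $p$ and each $q_{k+1}$ divides $q_k$, then $\sum_{k=1}^rq_kh(q_k)\le12m^{n-1}$.

**Proof:** For $e\in\{1,2\}$, an *$e$-line* is a subset of $G$ obtained by fixing all coordinates except the $e$-th. There are $2m^{n-1}$ lines in the two directions together.

A set of height $h$ meets at least $h$ lines. To see this, traverse a chain upward. Each point after the first exceeds its predecessor in some coordinate $d$. For $e\in\{1,2\}\setminus\{d\}$, the $e$-line through that point contains no earlier point of the chain.

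Regarding part 1, $J$ is monotone, so its values along a line are nested. Distinct classes modulo $q$ are nonempty and disjoint. A line therefore meets at most one of their $q$ territories. Each territory meets at least $h(q)$ lines, which proves the bound.

Regarding part 2, fix $k\le r-2$. For each class $C'$ modulo $q_{k+2}$ and each $e\in\{1,2\}$, choose an index $j_e(C')\in C'$ minimizing the $e$-th coordinate of $b_j$. Call a class $C\subset C'$ modulo $q_k$ *ordinary* if it contains neither $j_1(C')$ nor $j_2(C')$. Each $C'$ splits into $q_k/q_{k+2}\ge4$ classes modulo $q_k$. Hence at least $q_k/2$ classes modulo $q_k$ are ordinary.

We claim that a line meeting the territory of an ordinary class $C$ modulo $q_k$ meets no territory of a class $C''$ modulo $q_l$ with $l\ge k+2$. Suppose that $x\in T(C)$ and $x''\in T(C'')$ lie on one $e$-line. Then $C$ and $C''$ are nested. Since $C''$ is larger, we have $C\subset C'\subseteq C''$, where $C'$ is the class modulo $q_{k+2}$ containing $C$.

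Let $j=j_e(C')$. Since $b_j\le x''$, the inequality $b_j\le x$ holds in every coordinate other than $e$. In coordinate $e$, any $j'\in C$ gives $(b_j)_e\le(b_{j'})_e\le x_e$. Thus $j\in J(x)=C$, which is impossible for an ordinary class. This proves the claim.

Given a line, apply the claim with the smallest $k$ for which it meets the territory of an ordinary class modulo $q_k$. It can then meet such territories only for the moduli $q_k$ and $q_{k+1}$, and at most one for each. Counting incidences gives
$$\sum_{k\le r-2}\frac{q_k}2\,h(q_k)\le2\cdot2m^{n-1}.$$
The terms with $k\le r-2$ therefore contribute at most $8m^{n-1}$ to the required sum. By part 1, the remaining terms contribute at most $4m^{n-1}$. ∎

### A.2 Proof of Theorem 2

By reflection, it suffices to analyze one execution of Algorithm 1.

**Part 1.** Partition $G$ into diagonals, placing two points in the same diagonal when their difference is a multiple of $\mathbf 1$. Each diagonal contains exactly one point with smallest coordinate $1/m$. There are thus $D=m^n-(m-1)^n\le nm^{n-1}$ diagonals.

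If Step 1 reaches time $D$, then some $s<t\le D$ satisfy $\lceil\mathbf y(t)\rceil-\lceil\mathbf y(s)\rceil=\frac km\mathbf 1$ with $k$ an integer. If $k\ge0$, the second stopping condition holds. If $k<0$, then
$$\mathbf y(t)\le\lceil\mathbf y(s)\rceil-\tfrac1m\mathbf 1\le\mathbf y(s),$$
so the first one holds. Step 1 therefore uses one run and at most $nm^{n-1}$ transitions.

Call the part of the execution with a fixed value of $q$ a *phase*. In Step 3 we have $j\not\equiv i\pmod q$, so the new value of $q$ is a proper divisor of the old one. Within a phase, $C\subseteq J(\xi)$, and each update in Step 4 strictly increases $\xi\in G$.

Let $q_1>\dots>q_r$ be the values of $q$ that exceed $m^{n-2}$, if there are any. In these phases a run is started only when $\xi\in T(C)$. The phase with modulus $q_k$ therefore has at most $h(q_k)$ runs. By Lemma 1, these phases use at most $12m^{n-1}$ transitions in total. Their number of runs is at most
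$$\sum_{k=1}^r\frac{2m^{n-1}}{q_k}\le\frac{4m^{n-1}}{q_r}\le4m.$$

A phase with $q\le m^{n-2}$ is the last one. It has at most $n(m-1)+1$ runs, by the height of $G$, and hence at most $nm^{n-1}$ transitions.

Altogether there are at most $(2n+12)m^{n-1}$ transitions and at most $2+4m+n(m-1)\le(n+4)m$ runs. A run of length $T$ uses at most $1+T/H$ trajectories. Summing over the $K$ executions proves part 1.

**Part 2.** Recorded runs are upper runs by Proposition 1. The output of Step 1 is clearly a lasso. The output of Step 4 is a lasso because $\mathbf y(s+i)\le b_i\le\xi=\mathbf z(0)$ and $\mathbf z(q)\le\mathbf z(0)$. Each $x\in\mathcal X_0$ lies below one of the starting points, and $\mathbf y(0)\le\ell(0)$. This gives (C1), and Theorem 1 applies.

**Part 3.** Define the monotone map $g:\mathcal X\to G$ by
$$g(x)=\big\lceil\mathbf 1\wedge(\bar f(x)+\Lambda_H\mathbf 1)\big\rceil.$$
This is an upper abstraction in the spirit of [3], and it is used only in the analysis. For every $w$,
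$$0\le g(x)-f(x,w)\le(\delta+\Lambda_H+\tfrac1m)\mathbf 1\le\varepsilon\mathbf 1.$$
Moreover, $\mathbf y(0)$ is within $1/m$ of a point of $\mathcal X_0$. By $\varepsilon$-safety, the $g$-orbit of $\mathbf y(0)$ avoids $\mathcal X_u$. Its lower closure $\mathcal R$ therefore avoids $\mathcal X_u^\uparrow$. Both $g$ and $\lceil\cdot\rceil$ map $\mathcal R$ into itself. By Proposition 1, every recorded run $\mathbf v$ satisfies
$$\mathbf v(t+1)\le g(\mathbf v(t)).\tag{4}$$
In particular, $\mathbf y$ lies in $\mathcal R$. We show next that all later runs also lie in $\mathcal R$.

*A hidden cycle.* Suppose that the algorithm continues past Step 1. Then $b_0\le b_p$, and (4) gives $b_{j+1}\le g(b_j)$ for $j<p$. Hence $b_0\le g^p(b_0)$. The sequence $g^{kp}(b_0)$ is nondecreasing in the finite set $G$, so it stabilizes at some $c_0$ with $g^p(c_0)=c_0$.

Put $c_i=g^i(c_0)\in\mathcal R$, extended $p$-periodically to all integers $i$. Let $p^*$ be the least period of this sequence, which divides $p$. We claim that, for $j\in[0;p-1]$ and every integer $i$,
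$$b_j\le c_i\iff i\equiv j\pmod{p^*}.\tag{5}$$
The implication from right to left follows from $b_j\le g^j(b_0)\le c_j$.

Conversely, suppose that $b_j\le c_i$, and choose $d\ge0$ with $d\equiv i-j\pmod p$. Then
$$b_0\le b_p\le g^{p-j}(b_j)\le c_d.$$
Applying $g^{kp}$ for large $k$ gives $c_0\le c_d$. Applying $g^d$ repeatedly gives $c_0\le c_d\le c_{2d}\le\dots\le c_{pd}=c_0$. Thus $c_d=c_0$, so $p^*$ divides $d$. This proves (5).

*The invariant.* We show that $p^*$ always divides $q$, and that $\xi\le c_i$ whenever Step 3 or Step 4 begins. Initially $q=p$, which is a multiple of $p^*$.

- In Step 2, every $j\in C$ is congruent to $i$ modulo $p^*$. By (5), $\xi\le c_i$.
- If Step 3 changes $q$, then $b_j\le\xi\le c_i$. By (5), $p^*$ divides $i-j$, and hence it divides the new $q$.
- In Step 4, (4) gives $\mathbf z(t)\le c_{i+t}$ for $t\le q$. In particular $\lceil\mathbf z(q)\rceil\le c_{i+q}=c_i$, so the update preserves $\xi\le c_i$.

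All recorded points therefore lie in $\mathcal R$, which proves (C2).

*Safety of the experiments.* Each observed state lies below a recorded point, so it avoids $\mathcal X_u^\uparrow$. Let $\mathcal V$ be the upper closure of the set reachable from $\mathcal X_0$. It is forward invariant by monotonicity, and it avoids $\mathcal X_u^\downarrow$ by robust safety. A run recorded from a point of $\mathcal V$ has all its observed states and recorded points in $\mathcal V$. This applies to $\mathbf y$, and then to every later run because $\xi\ge\mathbf y(s+i)$.

**Part 4.** Here $K=2$, and each run is a single trajectory. Each of the two lassos uses at most two runs. ∎

### A.3 Proof of Theorem 4

We take $\mathcal W=[0,1]$, and let the disturbance equal $0$ during all experiments. Maps written without $w$ do not depend on it. We use the following standard indistinguishability argument.

**Lemma 2 (Indistinguishability).** Let a base map $f$ and $D$ alternative maps $f^i$ belong to the class and share $\mathcal X_0$ and $\mathcal X_u$. Suppose that $f$ is $\varepsilon$-safe and all $f^i$ are unsafe, or that $f$ is unsafe and all $f^i$ are $\varepsilon$-safe. Put $Z_i=\{x\mid f^i(x,0)\ne f(x,0)\}$. For an $(N,M)$-verifier:

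- if each trajectory of $f(\cdot,0)$ of length at most $M$ meets at most $c$ of the sets $Z_i$, then $N\ge D/(3c)$;
- if each state lies in at most $c$ of the sets $Z_i$, then $M\ge D/(3c)$.

**Proof:** Run the verifier on $f$ and on $f^i$ with the same random choices. The two executions agree unless a transition from a state in $Z_i$ is observed. The acceptance probabilities differ by at least $1/3$, so this event has probability at least $1/3$ under $f$. The expected number of indices for which it occurs is thus at least $D/3$. That number is at most $cN$ in the first case and at most $cM$ in the second. ∎

**Part 1.** We hide a trap in a slowly increasing scalar map, as in the usual lower bound for least fixed points (see [8]). We then place this map on an increasing curve that visits the $n$ coordinates in turn.

For $j\in[1;n]$, let $\rho_j$ be the piecewise affine function on $[0,1]$ with values $j-1$, $j$ and $n+1$ at $0$, $\frac12$ and $1$. Its slopes lie in $[2,2n]$. Define
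$$r(x)=\min_j\rho_j(x_j),\qquad\gamma_j(s)=\rho_j^{-1}(\max\{s,j-1\}),\quad s\in[0,n+1].$$
The maps $r$ and $\gamma$ are monotone, with Lipschitz constants $2n$ and $\frac12$. They satisfy $r(\gamma(s))=s$, $\gamma(0)=0$ and $\gamma(n+1)=\mathbf 1$.

Let $\mathcal X_0=\{0\}$, $\mathcal X_u=\{\mathbf 1\}$, $\tau=\varepsilon/M$ and $\phi(s)=\min\{s+\tau,n+1\}$. The base map $f=\gamma\circ\phi\circ r$ is unsafe.

Put $\lambda=1/\kappa\ge6\varepsilon$. For $i\in[0;n\kappa-1]$, let $\phi_i$ be the continuous function that agrees with $\phi$ outside $I_i=(i\lambda,(i+1)\lambda)$, is constant on the first half of $I_i$, and has slope $2$ on the second half. The map $f^i=\gamma\circ\phi_i\circ r$ is monotone and $2n$-Lipschitz.

We show that $f^i$ is $\varepsilon$-safe. The set $S_i=\{x\mid r(x)\le i\lambda+\lambda/2\}$ excludes $\mathbf 1$. It contains every state within $\varepsilon$ of $0$, since $\rho_1(\varepsilon)=2\varepsilon$. Choose $j$ with $I_i\subset[j-1,j]$. If $x\in S_i$ and $x'\in\mathcal X$ satisfies $\|x'-f^i(x)\|\le\varepsilon$, then
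$$x'_j\le\gamma_j(i\lambda+\tau)+\varepsilon\le\tfrac12(i\lambda-j+1+3\varepsilon)\le\tfrac12.$$
Hence $r(x')\le\rho_j(x'_j)\le i\lambda+3\varepsilon$, and so $x'\in S_i$.

We have $Z_i\subseteq r^{-1}(I_i)$. Along a trajectory of $f$ of length at most $M$, the value of $r$ varies by at most $M\tau=\varepsilon<\lambda$. Such a trajectory meets at most two of the sets $Z_i$. Lemma 2 gives $N\ge n\kappa/6$.

**Part 2.** We prescribe a long orbit on an unordered set, an idea going back to Smale [9], and extend it by a monotone version of McShane's formula [10].

Put $\eta=3\varepsilon/2$. Let $A$ be a largest subset of $2\eta\,[0;\kappa-1]^n$ on which the coordinate sum is constant. Then
$$D:=|A|\ge\frac{\kappa^n}{n(\kappa-1)+1}\ge\frac{\kappa^{n-1}}n,$$
and $a+\eta\mathbf 1\le\mathbf 1$ for all $a\in A$.

Join two points of $A$ if one is obtained from the other by moving $2\eta$ from one coordinate to another. This graph is connected, since a point can always be moved toward a target by shifting from a coordinate that is too large to one that is too small. Sekanina's theorem [11] states that the vertices of a finite connected graph can be listed, each once, with consecutive vertices at graph distance at most three. Write $a_1,\dots,a_D$ for such a list and put $a_i^+=a_{\min\{i+1,D\}}$. Then $\|a_i^+-a_i\|\le6\eta$.

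Define
$$F_i(x)=a_i^++15\,\|(x-a_i-\eta\mathbf 1)_+\|\,\mathbf 1,\qquad f=\mathbf 1\wedge\bigwedge_iF_i.$$
The map $f$ is monotone and $15$-Lipschitz. We claim that
$$x\ge a_i,\ \ l\ne i\quad\Longrightarrow\quad F_l(x)\ge a_i^++\eta\mathbf 1.\tag{6}$$
Indeed, $d=\max_j(a_i-a_l)_j$ is at least $2\eta$. Therefore $15\|(x-a_l-\eta\mathbf 1)_+\|\ge15(d-\eta)\ge d+13\eta$, while $a_i^+-a_l^+\le(d+12\eta)\mathbf 1$. It follows from (6) that
$$f(x)=a_i^+\quad\text{whenever }a_i\le x\le a_i+\eta\mathbf 1.\tag{7}$$

Let $\mathcal X_0=\{a_1\}$ and $\mathcal X_u=[A+\eta\mathbf 1]_\uparrow$. If $x\le a_i+\varepsilon\mathbf 1$, then $f(x)\le F_i(x)=a_i^+$. Hence all $\varepsilon$-perturbed sequences stay in $[A+\varepsilon\mathbf 1]_\downarrow$. Comparing coordinate sums shows that this set avoids $\mathcal X_u$, so $f$ is $\varepsilon$-safe.

Let $f^i\ge f$ be obtained by omitting $F_i$ from the minimum. By monotonicity and (7), its trajectory from $a_1$ satisfies $\mathbf x(i-1)\ge a_i$. By (6), $\mathbf x(i)\in\mathcal X_u$. A state lies in $Z_i$ only if $F_i$ is the unique minimizer in some coordinate, so each state lies in at most $n$ of these sets. Lemma 2 gives $M\ge D/(3n)\ge\kappa^{n-1}/(3n^2)$.

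**Part 3.** Keep the base system of part 2, and define the monotone $L$-Lipschitz maps
$$\psi_i(x)=a_i^++\min\Big\{\eta,\ L\min_j(x-a_i)_j\Big\}\mathbf 1.$$
Choose $\lfloor D/(H+2)\rfloor$ disjoint blocks of $H+2$ consecutive indices in $[1;D]$. For each block $I$, let
$$f^I(x,w)=\mathbf 1\wedge\Big(\big(f(x)\vee\textstyle\bigvee_{i\in I}\psi_i(x)\big)+\delta w\mathbf 1\Big).$$
This map belongs to the class.

We first show that $f^I$ is unsafe. Since $f^I\ge f$, its trajectory from $a_1$ under $w\equiv1$ reaches a state above $a_{\min I}$. For $i\in I$,
$$x\ge a_i+\min\{\eta,\Lambda_t\}\mathbf 1\quad\Longrightarrow\quad f^I(x,1)\ge a_i^++\min\{\eta,\Lambda_{t+1}\}\mathbf 1.$$
Also $\Lambda_{H+2}\ge L\Lambda_{H+1}>15\varepsilon/4>\eta$. After the $H+2$ steps of the block, the trajectory is therefore in $\mathcal X_u$.

Next, $Z_I\subseteq\bigcup_{i\in I}V_i$, where $V_i=\{x\mid\psi_i(x)\not\le f(x)\}$. Let $\mu=\min_j(x-a_i)_j$. If $\mu\le0$, then $\|x\wedge a_i-a_i\|=-\mu$, and
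$$f(x)\ge f(x\wedge a_i)\ge a_i^++15\mu\mathbf 1\ge\psi_i(x).$$
Thus every $x\in V_i$ exceeds $a_i$ in all coordinates. In particular, $V_i\cap A=\emptyset$. Since $\psi_i\le a_i^++\eta\mathbf 1$, (6) also shows that
$$x\in V_i\quad\Longrightarrow\quad f(x)=F_i(x)=a_i^++\theta\mathbf 1\ \text{ for some }\theta\in[0,\eta).\tag{8}$$

The sets $V_i$ are disjoint. Indeed, $x\in V_i\cap V_l$ with $l\ne i$ would give $a_i^++\theta\mathbf 1\ge a_l^++\eta\mathbf 1$ by (6) and (8), which contradicts the equality of coordinate sums on $A$. By (7) and (8), a trajectory of $f$ that visits some $V_i$ is in $A$ two steps later, and it remains there. Each trajectory therefore meets at most two of the sets $Z_I$. Lemma 2 gives $N\ge\frac16\lfloor D/(H+2)\rfloor$.

**Part 4.** We may assume $\varepsilon\le1/(48n)$, as the bound is otherwise trivial. Let
$$\mathcal X_0=[0,\tfrac14]^n,\qquad\mathcal X_u=\{x\mid x_1\ge\tfrac12,\ x_1-x_2\ge3\varepsilon\},\qquad f(x)=\Big(\tfrac12+\tfrac1{2n}\sum_jx_j\Big)\mathbf 1.$$
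An $\varepsilon$-perturbed sequence has $x_1<\frac12$ at time $0$ and $x_1-x_2\le2\varepsilon$ afterwards. Hence $f$ is $\varepsilon$-safe.

The set $\mathcal X_0$ contains $\lfloor1/(48n\varepsilon)\rfloor^n$ disjoint open cubes of side $12n\varepsilon$. For the center $c$ of each cube, form $f^c$ by adding
$$\max\{0,\ 3\varepsilon-\|x-c\|/(2n)\}$$
to the first component of $f$. This map takes values in $\mathcal X$ and is $1$-Lipschitz. It is monotone because $x\le x'$ implies $\sum_j(x'_j-x_j)\ge\|x'-x\|$. It is unsafe because $f^c(c)\in\mathcal X_u$.

The set $Z_c$ is the corresponding cube, and a trajectory of $f$ can lie in $\mathcal X_0$ only at time $0$. Each trajectory thus meets at most one of these sets, and Lemma 2 gives the result. ∎
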